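# Exploration Can Be Exponentially Hard Even When Every Q-Function Is Concave in the Action

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC exploration in metric spaces pays for a cover of the action space and must maximize an optimistic estimate over it. When action values are concave in the action, one would hope to avoid both costs, since concave bandit problems are solvable in time polynomial in the dimension. We show that this hope fails. There are Markov decision processes with effective horizon $H$, and with polynomially many states and action dimensions, in which the Q-function of every policy is concave in the action. Yet reaching accuracy $1/(64H)$ from trajectories takes $2^{\Omega(H)}$ samples, while polynomially many suffice with a generative model. If only the optimal Q-function is concave, $2^{\Omega(d)}$ samples can be necessary in action dimension $d$, even with a generative model. In contrast, if all optimistic Bellman backups are concave and the optimal Q-function is Lipschitz in the state, exploration is polynomial in $d$ and log-linear in the covering number of the states alone.

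## 1 Introduction and motivation

Pazis and Parr (2013) introduced C-PACE, a PAC exploration algorithm for continuous spaces, and identified action selection as an obstacle to its wider use. The algorithm must maximize an optimistic Q-function over the actions, and an inexact maximizer may void its guarantee. That guarantee also scales with a covering number that is exponential in the dimension $d$ of the actions.

The natural remedy is to assume that action values have a shape that is easy to optimize, and the standard such shape is concavity. For a single decision this removes both difficulties (Flaxman, Kalai, and McMahan 2005). For sequential decisions it motivates critics that are concave by design (Gu et al. 2016; Amos, Xu, and Kolter 2017).

Suppose, then, that there are few states and that the Q-function of *every* policy is concave in the action. Any policy can be evaluated by rollouts, and improved at any state that can be visited repeatedly. Our main result is that exploration can nevertheless take exponentially many samples.

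Tractability turns out to depend on which side of the optimal value function $V^*$ the concavity holds. In the table below, $H$ is the effective horizon and $\epsilon$ the accuracy. "Polynomial" means polynomial in $d$, $H$, $1/\epsilon$ and the number $N$ of states. For continuous states, the polynomial entries require $Q^*$ to be Lipschitz in the state, and $N$ is a covering number of the state space.

| The backup of $V$ is concave for | Generative model | Trajectories from a start state |
|---|---|---|
| $V=V^*$ | $2^{\Omega(d)}$ (Theorem 4.1) | $2^{\Omega(d)}$ (Theorem 4.1) |
| all $0\le V\le V^*$ | polynomial (Theorem 5.6) | $2^{\Omega(H)}$ (Theorem 3.7) |
| all $V^*\le V\le H$ | polynomial (Theorem 5.5) | polynomial (Theorem 5.5) |

The middle row makes the Q-function of every policy concave. Its lower bound uses $d=O(H^{12})$, $N=O(H^{13})$ and $\epsilon=1/(64H)$. For finite state spaces with $N$, $d$ and $1/\epsilon$ polynomial in $H$, it is tight up to logarithmic factors in the exponent (Theorem 5.6).

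The lower bounds are the main contribution. The upper bounds adapt known techniques and complete the picture. They also give a positive answer on action selection: any routine with low regret on the optimistic backups can replace exact maximization.

## 2 Background

A Markov decision process (MDP) has states $\mathcal S$, actions $\mathcal A$, a transition kernel $P$, rewards in $[0,1]$ with mean $R(s,a)$, a discount $\gamma$ and a start state $s_0$. We write $H=1/(1-\gamma)$ and assume that optimal actions exist. The *backup* of a measurable $V:\mathcal S\to[0,H]$ is
$$(BV)(s,a)=R(s,a)+\gamma\int V(s')\,P(ds'\mid s,a).$$
Thus $Q^\pi=BV^\pi$ and $Q^*=BV^*$. The *gap* of action $a$ at $s$ is $V^*(s)-Q^*(s,a)$. We take $\epsilon\le1$, write $t_+=\max\{t,0\}$, and let $\tilde O$ hide logarithmic factors.

A learner with a *generative model* may sample a reward and a successor at any state-action pair. A learner with *restarts* must act from its current state, but may return to $s_0$ at any time.

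**Definition 2.1.** *A learner solves a family of MDPs to accuracy $\epsilon$ with $M$ samples if, on each member, it draws at most $M$ transitions and outputs a policy $\pi$ with $E[V^*(s_0)-V^\pi(s_0)]\le\epsilon$. The policy may be randomized and history dependent.*

For a single trajectory without restarts we use the criterion of Kakade (2003).

**Definition 2.2.** *The sample complexity of exploration counts the times $t$ at which the learner's expected discounted return, given its history, is below $V^*(s_t)-\epsilon$.*

**Definition 2.3.** *Let $\mathcal F$ be a class of functions $\mathcal A\to[0,H]$. An MDP is in $\mathcal F$ **from below** if $(BV)(s,\cdot)\in\mathcal F$ for all $s$ and all $0\le V\le V^*$. It is in $\mathcal F$ **from above** if this holds for all $s$ and all $V^*\le V\le H$.*

When $\mathcal A$ is compact and convex and $\mathcal F$ consists of the concave functions, we say *concave from below* and *concave from above*. Since $0\le V^\pi\le V^*$, concavity from below makes every $Q^\pi(s,\cdot)$ concave.

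## 3 Exploration under concavity from below

The hard MDP is layered. In each layer, a hidden set of states is worth about one unit more than the others. There is an action that moves almost all probability onto the next hidden set. A learner who knew the values in the next layer could find this action by concave maximization. Without that knowledge, every action it is likely to try ends the episode with probability at least $1/5$ and reveals nothing about the hidden set.

The difficulty is to hide the useful action while keeping a whole box of backups concave. Curvature added to the rewards for this purpose widens the range of values, which demands more curvature one layer earlier. The construction is balanced so that the range grows additively.

### Definitions and assumptions

Fix an integer $H\ge2$ and put
$$n=40H,\qquad \kappa=n^{-4},\qquad \tau=\frac{\kappa}{8n},\qquad k=\frac{H}{\tau^2},\qquad d=nk .$$
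Let $Y=[k]\times[n]$, viewed as $k$ rows of length $n$. The action set $\mathcal A$ consists of the nonnegative arrays $a\in\mathbb R^Y$ in which every row has mean 1. It is a product of simplices.

We write $\langle\cdot\rangle$ for the average over $Y$, and apply scalar functions entrywise. A *key* is a set $U\subset Y$ containing one entry of each row. The average over $U$ is $\langle\cdot\rangle_U$.

With $\operatorname{ramp}(t)=\min\{t_+,1\}$, define three nonnegative convex functions:
$$\alpha(t)=(t-\tfrac12)_+,\qquad \beta(t)=\tfrac15\int_{-\infty}^t\operatorname{ramp}(z-2)\,dz,\qquad \chi(t)=\int_t^\infty\operatorname{ramp}(4-6z)\,dz .$$
They satisfy
$$\tfrac15(t-\tfrac52)\le\beta(t)\le\tfrac15(t-2)_+,\qquad 0\le\beta'\le\tfrac15,\qquad \chi(t)\le(\tfrac23-t)_+ . \tag{1}$$
Also $|\chi'|\le1$, with equality for $t\le\frac12$.

Fix a key $U$ and a level $w\in[3,n/5]$. The alignment of an action with the key is the affine function
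$$\ell(a)=\frac{\langle a\rangle_U-1}{n}-\tau\ \in\ [-2/n,\,1].$$
We need two more statistics of an action:
$$D(a)=\frac12-\frac1n+\frac1d\sum_{y\notin U}g_0(a_y)+\frac1d\sum_{y\in U}g_1(a_y),\qquad J(a)=n^2\sum_{z\in\{1/2,\,2/3,\,2,\,3\}}\langle(a-z)_+\rangle ,$$
where
$$g_0=-\tfrac12+2|\chi'|-2(w-1)\beta',\qquad g_1=n\,(w\beta'-2|\chi'|).$$
Note that $J$ does not depend on $U$. For $\theta\ge0$, define the penalty
$$\Pi(a,\theta)=w\kappa J(a)+w\big(\kappa D(a)-\ell(a)+\theta\big)_+ .$$
Finally, let $(b_y,c_y)=(2,\frac34)$ for $y\notin U$, and $(b_y,c_y)=(-n,-n)$ for $y\in U$.

**Definition 3.1.** *A gate with key $U$ and level $w$ is either good, with $\sigma=\frac12-\frac1n$, or bad, with $\sigma=-\frac12$. On action $a$, with $\theta=\ell(a)_+$, it pays*
$$r(a)=w+\tfrac{11}2-\tfrac2n+\sigma\theta-\big\langle w\,\alpha(a+\theta/2)+2\chi(a+c\theta)\big\rangle-\Pi(a,\theta)$$
*and moves to successor $y\in Y$ with probability*
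$$\mu_y(a)=\frac{\alpha(a_y+\theta/2)-\beta(a_y+b_y\theta)}{d}.$$
*The remaining probability goes to an absorbing state with zero reward.*

Call $W\in\mathbb R^Y$ *admissible* if $0\le W_y\le w$ on $U$ and $0\le W_y\le w-1$ off $U$. The undiscounted backup $f_W=r+\sum_y W_y\mu_y$ is
$$f_W(a)=w+\tfrac{11}2-\tfrac2n+F_W(a,\theta)-\Pi(a,\theta),\qquad\theta=\ell(a)_+, \tag{2}$$
where
$$F_W(a,\theta)=\sigma\theta-\big\langle (w-W)\,\alpha(a+\theta/2)+W\beta(a+b\theta)+2\chi(a+c\theta)\big\rangle . \tag{3}$$
For admissible $W$, the function $F_W$ is jointly concave in $(a,\theta)$.

### Basic lemmata

The substitution $\theta=\ell(a)_+$ is not affine. It preserves concavity under a condition on a single hyperplane.

**Lemma 3.2.** *Let $\Phi$ be concave on $\mathcal A\times[0,\infty)$ and let $\ell$ be affine. Suppose that $\Phi(a,\theta)\le\Phi(a,0)$ whenever $\ell(a)=0$ and $\theta\ge0$. Then $f(a)=\Phi(a,\ell(a)_+)$ is concave.*

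*Proof.* Restrict $f$ to a segment. If $\ell$ does not change sign there, $f$ is concave. Otherwise $f$ is concave on two closed pieces that meet at an interior point $a$ with $\ell(a)=0$. For a small $v$ along the segment with $\ell(a+v)=s>0$,
$$f(a+v)+f(a-v)=\Phi(a+v,s)+\Phi(a-v,0)\le2\Phi(a,s/2)\le2f(a).$$
Hence the slope of $f$ does not increase across $a$. □

**Lemma 3.3.** *On $\mathcal A$:*

1. *$D\le w$ and $0\le J\le4n^2$.*
2. *$\Pi$ is jointly convex.*
3. *$F_W(a,\theta)\le F_W(a,0)+\theta D(a)$ for all admissible $W$ and all $\theta\ge0$.*

*Proof.* For part 1, $g_0\le\frac32$ and $g_1\le nw/5$ give $D\le2+w/5\le w$. The bound on $J$ follows from $\langle a\rangle=1$.

For part 2, the functions $g_0$ and $g_1$ are continuous and piecewise linear. Their slopes change only at $\frac12,\frac23,2,3$, and by at most $\max\{12n,nw/5\}\le n^2$. So both $J$ and $J+D$ are convex, and therefore so is
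$$\Pi=w\max\{\kappa J,\ \kappa(J+D)-\ell+\theta\}.$$

For part 3, concavity in $\theta$ lets us bound only the right derivative at $\theta=0$. This derivative is $\sigma$ plus the average over $y$ of
$$-\tfrac12(w-W_y)\mathbf 1\{a_y\ge\tfrac12\}-b_yW_y\beta'(a_y)+2c_y|\chi'(a_y)|. \tag{4}$$
There are three cases.

- If $y\in U$, then (4) is at most $g_1(a_y)$.
- If $y\notin U$ and $a_y<\frac12$, then (4) equals $\frac32=g_0(a_y)$.
- If $y\notin U$ and $a_y\ge\frac12$, then (4) increases with $W_y$, because $2\beta'<\frac12$. Setting $W_y=w-1$ bounds it by $-\frac12-2(w-1)\beta'(a_y)+\frac32|\chi'(a_y)|\le g_0(a_y)$.

Since $\sigma\le\frac12-\frac1n$, the derivative is at most $D(a)$. □

### Concavity and values

**Lemma 3.4.** *For every admissible $W$, the backup $f_W$ is concave.*

*Proof.* We apply Lemma 3.2 to the concave function $\Phi=F_W-\Pi$. Let $\ell(a)=0$, and raise the second argument from $0$ to $\theta$. By Lemma 3.3, $F_W$ increases by at most $\theta D(a)$. If $D(a)\le0$ we are done, since $\Pi$ does not decrease. If $D(a)>0$, then $\Pi$ increases by exactly $w\theta$, which is at least $\theta D(a)$. □

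**Lemma 3.5.** *The numbers $\mu_y(a)$ are nonnegative with sum at most 1, and $0\le r\le w+6$. For admissible $W$:*

1. *$f_W\le w+6$.*
2. *$f_W(a)\le w+5$ if the gate is bad or $\ell(a)\le0$.*
3. *If the gate is good and $a^U=n\mathbf 1_U$, then $f_W(a^U)\ge w+6-\frac5n-\max_{y\in U}(w-W_y)$.*

*Proof.* Throughout, $\theta=\ell(a)_+\in[0,1]$. By (1),
$$0\le\beta(a_y+b_y\theta)\le\big(a_y-2(1-\theta)\big)_+\le\alpha(a_y+\theta/2)\le a_y .$$
This proves the claim about $\mu$. Lemma 3.3 and $w\le n/5$ give
$$0\le\Pi(a,\theta)\le w\kappa(4n^2+w)+w(-\ell(a))_+\le\tfrac1n+w(-\ell(a))_+\le\tfrac12 . \tag{5}$$
Also $\langle\chi(a+c\theta)\rangle\le\frac23+1$ by (1), since $U$ is a $1/n$ fraction of $Y$. Therefore
$$r\ge\tfrac{11}2-\tfrac2n-\tfrac12-\tfrac{10}3-\tfrac12\ge0.$$

Part 1 follows from (2) and $F_W\le\frac12$. Taking $W=0$ in it gives $r\le w+6$.

In both cases of part 2 we have $\sigma\theta=-\theta/2$. Moreover,
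$$\frac1d\sum_{y\notin U}a_y=1-\frac{\langle a\rangle_U}{n}\ge1-\theta-\frac2n.$$
Using $w-W_y\ge1$ off $U$ and $\alpha(t)\ge t-\frac12$, we get
$$F_W\le-\frac\theta2-\Big(1-\theta-\frac2n-\frac{1-\theta}2\Big)=-\frac12+\frac2n .$$
Substituting in (2) proves part 2.

At $a^U$ we have $\theta=1-\frac1n-\tau\ge1-\frac2n\ge\frac89$. Off $U$, the arguments of $\alpha,\beta,\chi$ in (3) are $\theta/2$, $2\theta$ and $3\theta/4$, so all three functions vanish. On $U$, the common argument of $\beta$ and $\chi$ is $1+n\tau\in[1,2]$, so both vanish, while $\alpha\le n$. Finally $\sigma\theta\ge\frac12-\frac2n$, and $\Pi\le\frac1n$ by (5). Part 3 follows. □

### Hiding the key

Call an action *typical* for $(U,w)$ if $-2\tau\le\ell(a)\le0$ and $D(a)\le-1/(4n)$.

**Lemma 3.6.** *On a typical action, a gate has reward and transition probabilities*
$$r^0(a)=w+\tfrac{11}2-\tfrac2n-\langle w\alpha(a)+2\chi(a)\rangle-w\kappa J(a),\qquad \mu^0_y(a)=\frac{\alpha(a_y)-\beta(a_y)}d .$$
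*These depend on neither $U$ nor $\sigma$, and $\sum_y\mu^0_y\le\frac45$ on all of $\mathcal A$. If $U$ is uniformly random, each fixed action is atypical with probability at most $3e^{-2H}$.*

*Proof.* A typical action has $\theta=0$ and $\kappa D-\ell\le-\kappa/(4n)+2\tau=0$. This gives the two formulas. By (1), $\alpha(t)-\beta(t)\le\frac45t$ for $t\ge0$, which bounds $\sum_y\mu^0_y$.

Now fix $a$. The quantity $\ell(a)+\tau$ is a centered average of $k$ independent variables in $[0,1]$, one for each row. By Hoeffding's inequality, it exceeds $\tau$ in absolute value with probability at most $2e^{-2k\tau^2}=2e^{-2H}$.

Each entry belongs to $U$ with probability $1/n$. Pointwise,
$$\Big(1-\frac1n\Big)g_0+\frac{g_1}n=-\frac12+\frac1{2n}-\frac2n|\chi'|-\Big(2(w-1)\Big(1-\frac1n\Big)-w\Big)\beta'\le-\frac12+\frac1{2n},$$
because $w\ge3$ and $n\ge4$. So $E[D(a)]\le-1/(2n)$.

Up to a term that does not depend on $U$, $D(a)$ is the average over rows of $(g_1-g_0)(a_y)/n$, where $y$ is the key's entry in that row. These independent terms lie in an interval of length $2w+2\le n$. Hence $D(a)>-1/(4n)$ with probability at most $e^{-k/(8n^4)}\le e^{-2H}$. □

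### Hardness of exploration

We can now prove the main theorem.

**Theorem 3.7.** *For every integer $H\ge2$ there is a family of MDPs with discount $1-1/H$, with $O(H^{13})$ states, and with a common action polytope of dimension $O(H^{12})$, such that:*

1. *Every member is concave from below. In particular, $Q^\pi(s,\cdot)$ is concave for all $\pi$ and $s$.*
2. *No learner with restarts solves the family to accuracy $1/(64H)$ with $M\le\frac18(5/4)^H$ samples.*

*Proof.* **Construction.** Take keys $U_1,\dots,U_H$ and set $w_h=6(H-h)+3$, so that $3\le w_h\le8H=n/5$. Layer 0 consists of $s_0$, which is good. Each layer $h=1,\dots,H$ is a copy of $Y$, whose good states are those in $U_h$. There is also the absorbing state.

A state in layer $h<H$ is a gate with key $U_{h+1}$ and level $w_{h+1}$, good or bad according to the state. Its successors form layer $h+1$. A state in layer $H$ pays 3 if good and 2 if bad, and then moves to the absorbing state.

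Let $W^*$ be the undiscounted optimal value. By backward induction with Lemma 3.5, in layer $h$,
$$0\le W^*\le w_h-1\ \text{ at bad states},\qquad w_h-\frac{5(H-h)}n\le W^*\le w_h\ \text{ at good states}. \tag{6}$$
So every $W$ with $0\le W\le W^*$ is admissible in each layer and is zero at the absorbing state. Its backups are concave at the gates by Lemma 3.4, and constant at the other states.

By (6), $W^*(s_0)\ge w_0-\frac18$. By part 2 of Lemma 3.5, every typical action at $s_0$ therefore has gap at least $\frac78$.

To obtain the discounted MDP, multiply the rewards in layer $h$ by $\gamma^{-h}/(32H)$. They then lie in $[0,1]$, since $\gamma^{-H}\le4$. Values and backups in layer $h$ are multiplied by the same factor. This proves part 1, and shows that typical actions at $s_0$ have gap at least $7/(256H)$.

**Indistinguishability.** Draw the keys independently and uniformly. Run the learner, and then draw the first action of its output policy. Using the same randomness, do likewise in a reference process whose gates always respond with $r^0$ and $\mu^0$, and whose last layer always responds as a bad state. The two runs agree until an atypical action is chosen or layer $H$ is entered.

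The reference run is independent of the keys. By Lemma 3.6, it contains an atypical action with probability at most $3(M+1)e^{-2H}\le\frac18$. It has at most $M$ nonempty episodes, so it enters layer $H$ with probability at most $M(4/5)^H\le\frac18$.

With probability at least $\frac34$, therefore, the output policy begins with a typical action. Its expected loss is at least $\frac34\cdot\frac7{256H}>\frac1{64H}$. The same bound then holds for some fixed choice of keys. □

**Corollary 3.8.** *There is a family of the same size, in which $Q^\pi(s,\cdot)$ is concave for every stationary $\pi$ and every $s$, with the following property. For every learner on a single trajectory there is a member on which, with probability at least $\frac12$, its sample complexity of exploration at $\epsilon=1/(64H)$ is at least $\lfloor\frac18(5/4)^H\rfloor/(H+1)$.*

*Proof.* Replace the absorbing state by a chain of zero-reward states, one in each of the layers $1,\dots,H$. Send all of layer $H$ back to $s_0$. Then $s_0$ recurs every $H+1$ steps. Each $Q^\pi(s,\cdot)$ changes only by a constant, and so does $Q^*(s,\cdot)$.

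Use the same coupling for $M=\lfloor\frac18(5/4)^H\rfloor$ steps. Consider a visit to $s_0$ in the reference run. By Markov's inequality, the learner's conditional action distribution gives atypical actions more than $\frac14$ of its mass with probability at most $12e^{-2H}$.

Since $12Me^{-2H}\le\frac14$, with probability at least $\frac12$ the runs agree and this never happens. In that case each of the at least $M/(H+1)$ visits to $s_0$ has conditional expected gap greater than $1/(64H)$. □

## 4 When only the optimal Q-function is concave

A generative model defeats the previous construction, because it can begin at the last layer (Theorem 5.6). If concavity is assumed only for $Q^*$, even this access is insufficient. Small differences between successor values can then determine larger differences one step earlier.

**Theorem 4.1.** *For every $d$ there is a family of MDPs with $\gamma=\frac34$, with $O(d^2)$ states, with actions $[-6,6]^d$, and with a common known transition kernel, in which every $Q^*(s,\cdot)$ is concave. Solving it to accuracy $1/120$ with a generative model requires $2^{\Omega(d)}$ samples.*

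*Proof.* Here $\langle\cdot\rangle$ averages over the $d$ coordinates. For $u\in\{\pm1\}^d$, let
$$g(a)=\langle u\sin a-6a^2\rangle .$$
This function is concave and at most 1. Call $a$ typical if $\langle ua\rangle\le1/72$. Let $\hat g$ be the infimum of the tangent planes of $g$ at the typical actions. Then $\hat g$ is concave, $\hat g\ge g$, and $\hat g=g$ at typical actions.

At the point $6u$, the tangent plane taken at a typical $a$ has value
$$\big\langle u(\sin a-a\cos a)+6a^2+6\cos a\big\rangle-72\langle ua\rangle\ge5,$$
since $|\sin t-t\cos t|\le t^2/2$ and $\cos t\ge1-t^2/2$. Thus $\hat g(6u)\ge5$.

Layer 0 is $\{s_0\}$, and layers $1,\dots,d$ are copies of $[d]\times\{\pm1\}$. Give the states signs $\sigma(s_0)=1$ and $\sigma(j,e)=eu_j$. Put $\Delta_h=(2/3)^h/111$.

From a state $s$ in layer $h<d$, action $a$ leads to $(j,e)$ in the next layer with probability $(1+e\sin a_j)/(2d)$. The expected sign of the successor is then $\langle u\sin a\rangle$. The reward is
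$$\frac{\Delta_h}2\Big(216+\min\{\hat g(a),\,3+2\sigma(s)\}-\langle u\sin a\rangle\Big).$$
It lies in $[0,1]$ because the minimum lies between $g(a)$ and 5. In layer $d$ the reward is Bernoulli with mean $\Delta_d(1+\sigma(s))$, and a zero-reward absorbing state follows.

We claim that $V^*(s)=v_h+\Delta_h\sigma(s)$ in layer $h$, for some constants $v_h$. This holds in layer $d$. If it holds in layer $h+1$, then $\gamma\Delta_{h+1}=\Delta_h/2$ gives
$$Q^*(s,a)=\gamma v_{h+1}+\frac{\Delta_h}2\Big(216+\min\{\hat g(a),\,3+2\sigma(s)\}\Big).$$
This is concave, and the minimum reaches $3+2\sigma(s)$ at $a=6u$. The claim follows. We also see that typical actions at $s_0$ have gap at least $2/111$.

On typical actions, the reward in layer $h<d$ is $\frac{\Delta_h}2(216-6\langle a^2\rangle)$, whatever $u$ is. Draw $u$ uniformly. Couple the learner with a reference process that always pays these rewards and pays 0 in layer $d$. Each fixed action is atypical with probability $e^{-\Omega(d)}$, by Hoeffding's inequality. Each sample in layer $d$ is nonzero with probability at most $2\Delta_d$.

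Unless the learner draws $2^{\Omega(d)}$ samples, its output policy therefore begins with a typical action with probability at least $\frac12$. Its expected loss is then at least $1/111$. □

## 5 Exploration with approximate action selection

### Definitions and assumptions

Throughout this section, $\xi=\epsilon/(14H)$ and $\eta=\xi/(3H)$.

**Assumption 5.1.** *The states are partitioned into $N$ known cells, and $|Q^*(s,a)-Q^*(s',a)|\le\eta$ for every action $a$ whenever $s$ and $s'$ share a cell.*

For a finite state space, take singletons. If $Q^*$ is $L$-Lipschitz in the state, take cells of diameter $\eta/L$. The dynamics need not be continuous in the state.

**Definition 5.2.** *A selector for $\mathcal F$ plays a run of $m$ rounds. In round $i$, an adversary who sees the past picks $f_i\in\mathcal F$. The selector then picks $a_i$ and observes a payoff $y_i\in[0,H]$ with conditional mean $f_i(a_i)$. The selector has budget $m=m(\eta,\delta')$ if, for each action $a$ fixed in advance, the average payoff satisfies $\bar y\ge\frac1m\sum_if_i(a)-\eta$ with probability at least $1-\delta'$. We require $m\ge(H/\eta)^2\ln(1/\delta')$.*

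The next lemma is the method of Flaxman, Kalai, and McMahan (2005). We include the argument because we need noisy payoffs and a high-probability statement.

**Lemma 5.3.** *The concave functions on a convex body in $\mathbb R^d$ have a selector with budget $O(d^4(H/\eta)^6\ln(2/\delta'))$.*

*Proof.* Scale payoffs so that $H=1$. By John's theorem, we may assume that $\mathcal A$ contains the unit ball and lies in the ball of radius $d$. Put $\rho=\eta/10$.

Maintain a point $z_i\in(1-\rho)\mathcal A$. Play $a_i=z_i+\rho^2v_i$, where $v_i$ is uniform on the unit sphere. Then take a projected gradient step along $G_i=(d/\rho^2)y_iv_i$. The conditional mean of $G_i$ is $\nabla\hat f_i(z_i)$, where the concave function $\hat f_i$ averages $f_i$ over balls of radius $\rho^2$.

For $z\in(1-\rho)\mathcal A$ and $\|v\|\le1$, both points $z\pm\rho v$ lie in $\mathcal A$. Concavity thus gives $|f_i(z+\rho^2v)-f_i(z)|\le\rho$. It also gives $f_i(z^*)\ge f_i(a)-\rho$ for $z^*=(1-\rho)a$. Hence
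$$f_i(a)-f_i(a_i)\le4\rho+\nabla\hat f_i(z_i)\cdot(z^*-z_i).$$
Online gradient ascent ensures $\sum_iG_i\cdot(z^*-z_i)=O(d^2\rho^{-2}\sqrt m)$ (Zinkevich 2003). By Azuma's inequality, replacing $G_i$ by its conditional mean and $f_i(a_i)$ by $y_i$ costs $O(d^2\rho^{-2}\sqrt{m\ln(2/\delta')})$, with probability at least $1-\delta'$. The budget follows. □

### The algorithm

Let $T=\lceil H\ln(H/\xi)\rceil$, $\delta'=\delta\xi/(12NTH^2)$ and $m=m(\eta,\delta')$. The algorithm keeps functions $\bar V_0,\dots,\bar V_T$ that are constant on cells and initially equal to $H$. It keeps one selector for each cell and each $h<T$. It repeats the following.

1. If the current cell is certified, play one of its stored actions uniformly at random.
2. Otherwise perform a *probe*, consisting of steps $h=0,\dots,T-1$. At step $h$, ask the selector for $h$ and the current cell for an action. Give it the payoff $y_h=r_h+\gamma\bar V_{h+1}(s')$, where $s'$ is the next state.
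3. When a selector finishes a run, replace $\bar V_h$ on its cell by $\min\{\bar V_h,\bar y+3\eta\}$, and restart the selector.
4. The *deficit* $Z$ of a probe is the value of $\bar V_0$ at its first state when it began, minus its return $\sum_{h<T}\gamma^hr_h$. Group the probes starting in each cell into batches of $m$. If a batch has average deficit at most $4\xi$, certify the cell and store the batch's $m$ first actions. Otherwise discard the batch.

Each step uses at most one round of one selector. The algorithm itself never maximizes over actions.

**Lemma 5.4.** *The total deficit of the first $E$ probes is at most $2\xi E+2NmH^2$. The algorithm performs at most $E_{\max}=2NmH^2/\xi$ probes.*

*Proof.* If a probe visits $x_0,x_1,\dots$, telescoping gives
$$Z=\sum_{h<T}\gamma^h\big(\bar V_h(x_h)-y_h\big)+\gamma^TH,\qquad\gamma^TH\le\xi.$$
Fix a cell and a step $h$. Over a completed run, the terms $\bar V_h-y_h$ sum to at most $3\eta m$ plus $m$ times the resulting decrease of $\bar V_h$. These decreases total at most $H$. An incomplete run contributes at most $mH$. Summing over cells, and over $h$ with weights $\gamma^h$, proves the first claim.

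At most $Nm$ probes lie outside discarded batches, and each has $Z\ge-H$. So the total deficit is at least $4\xi(E-Nm)-HNm$. Comparing the two bounds proves the second claim. □

### Efficient exploration

**Theorem 5.5.** *Suppose that Assumption 5.1 holds, that the MDP is in $\mathcal F$ from above, and that $\mathcal F$ has a selector with budget $m$ as above. With probability at least $1-\delta$, the sample complexity of exploration is $\tilde O(NmH^5/\epsilon^2)$. With restarts and $\delta=\epsilon/(2H)$, accuracy $\epsilon$ is reached with $\tilde O(NmH^4/\epsilon)$ samples. Under concavity from above, both bounds are $\tilde O(Nd^4)\operatorname{poly}(H,1/\epsilon)$.*

*Proof.* By Lemma 5.4, at most $3NTH^2/\xi$ runs and $3NH^2/\xi$ batches are begun. For each cell, fix a state $s^\circ$ in it and an action $a^\circ$ that is optimal at $s^\circ$.

As long as every $\bar V_h\ge V^*$, the selectors face functions in $\mathcal F$. For any state $s$ in a selector's cell, these functions satisfy $f_i(a^\circ)\ge V^*(s)-2\eta$. So each run has probability at most $\delta'$ of being the first to violate $\bar V_h\ge V^*$.

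Given the past and its first state-action pair, a probe has expected return at most $Q^*$ of that pair. By Azuma's inequality, the average return of a batch exceeds the average of these $Q^*$ values by more than $\xi$ with probability at most $\delta'$.

With probability at least $1-\delta/2$, none of these failures occurs. Then, at every state of a certified cell, the stored actions have average gap at most $4\xi+\xi+2\eta\le6\xi$.

Let $p_t$ be the conditional probability that a probe starts during times $t,\dots,t+T-1$, and let $X_t$ indicate this event. Suppose that time $t$ is not within a probe. Summing gaps until the next probe or for $T$ steps, whichever comes first, bounds the learner's loss at time $t$ by
$$6\xi H+\gamma^TH+Hp_t\le\epsilon/2+Hp_t .$$
So such a time is counted in Definition 2.2 only if $p_t>\epsilon/(2H)$.

Along each residue class of $t$ modulo $T$, we have $\sum X_t\le E_{\max}$, and $\exp\sum(p_t/2-X_t)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta/2$, every class satisfies $\sum p_t\le2E_{\max}+2\ln(2T/\delta)$. Including the steps within probes, the count is at most
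$$TE_{\max}+\frac{4HT}\epsilon\Big(E_{\max}+\ln\frac{2T}\delta\Big).$$

With restarts, omit certification and perform $\lceil NmH^2/\xi\rceil$ probes, all from $s_0$. Their average deficit is at most $4\xi$. Output the policy that resumes the algorithm from its saved state before a uniformly chosen probe. Its expected loss is at most $4\xi+\delta H\le\epsilon$.

The last claim follows from Lemma 5.3. □

### Backups from below

The final theorem shows that Theorem 3.7 separates the two forms of access, and that its exponent is nearly optimal.

**Theorem 5.6.** *Suppose that Assumption 5.1 holds and that the MDP is in $\mathcal F$ from below. Choose $T=O(H\ln(2H/\epsilon))$ with $(T+1)\gamma^TH\le\epsilon/4$. Suppose that $\mathcal F$ has a selector with budget $m=m(\eta,\delta')$, where now $\delta'=\epsilon/(24HN^2T^2)$.*

1. *With a generative model, $NTm$ samples suffice for accuracy $\epsilon$.*
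2. *If the cells are single states, $(NmH/\epsilon)^{O(T)}$ samples suffice with restarts.*

*Proof.* **Part 1.** Put $V_T=0$. For $h=T-1,\dots,0$ and each cell, run a selector at a fixed state of the cell, with payoffs $r+\gamma V_{h+1}(s')$. Set $V_h=(\bar y-2\eta)_+$ on the cell, and store the actions played. At step $h$, the output policy plays a uniformly chosen stored action.

Suppose inductively that $0\le V_{h+1}\le V^*$, and let $e_{h+1}=\sup(V^*-V_{h+1})$. The backup then lies in $\mathcal F$. Except with probability $2\delta'$, the run's average payoff $\bar y$ is at least the backup at an optimal action minus $\eta$, and at most the average backup of the stored actions plus $\eta$.

It follows that $V_h\le V^*$. It also follows that both $e_h$ and the average gap of the stored actions, at any state of the cell, are at most
$$\gamma e_{h+1}+4\eta\le\gamma^{T-h}H+4\eta H.$$
The policy thus loses at most $(T+1)\gamma^TH+4\eta H^2\le\epsilon/2$. Failures add at most $2NT\delta'H\le\epsilon/2$ to the expected loss.

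**Part 2.** Maintain a set $K$ of pairs $(h,s)$ with $h<T$, initially $\{(0,s_0)\}$. Each pair has an action sequence that can lead to $s$ at step $h$. A *pass* performs the procedure of part 1 on $K$ only. It obtains each sample by replaying the pair's sequence until the state is reached. If a sampled successor $(h+1,s')$ with $h+1<T$ is outside $K$, add it with the extended sequence and begin a new pass. There are at most $NT$ passes, and hence at most $M_0=N^2T^2m$ selector samples.

Compare each pass with an imaginary one that sets $V_h=V^*$ outside $K$ for $h<T$, and is never abandoned. The analysis of part 1 applies to the imaginary pass, whose policy acts optimally outside $K$. A completed pass coincides with it on $K$.

In a given run, the probability that no sample leaves $K$ while the conditional probabilities of leaving sum to more than $\ln(1/\delta')$ is at most $\delta'$. Outside this event, the stored actions leave $K$ with probability at most $\ln(1/\delta')/m\le\eta^2/H^2$ per step. Acting arbitrarily outside $K$ therefore adds at most $\eta^2$ to the loss. All the failures so far have total probability at most $3N^2T^2\delta'=\epsilon/(8H)$.

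Let $p=\epsilon/(8HNM_0)$. Except with probability $\epsilon/(8H)$, no selector sample is a transition of probability below $p$. Until such a sample occurs, each replay succeeds with probability at least $p^T$, so the expected cost is at most $M_0Tp^{-T}$. Stop at $8H/\epsilon$ times this number of samples. By Markov's inequality, this adds failure probability at most $\epsilon/(8H)$. The expected loss is at most $\epsilon/2+\eta^2+3\epsilon/8\le\epsilon$. □

## 6 Related Work

### Exploration in continuous spaces

After C-PACE, Song and Sun (2019) and Sinclair, Banerjee, and Yu (2019) obtained regret bounds assuming only a Lipschitz $Q^*$. Other work exploits further smoothness or low-rank structure (Bennett, Kallus, and Oprescu 2023; Maran et al. 2024; Hu and Simchi-Levi 2026). These papers treat the actions through smoothness, and the action dimension appears in the exponents of their rates. We know of no earlier superpolynomial lower bound for exploration with few states and concave action values.

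### Lower bounds under value realizability

The closest lower bounds concern linear $Q^*$. Weisz, Amortila, and Szepesvári (2021) prove hardness with a generative model. Theorem 4.1 borrows their use of a hidden direction whose signal shrinks geometrically with depth. Wang, Wang, and Kakade (2021) separate trajectories from generative models when there is a suboptimality gap. Theorem 3.7 borrows their idea that uninformed play leaks probability to a terminal state.

Both of those constructions use exponentially many states, and the linear counterparts of our hard problems are easy. With few states and a $Q^*$ that is linear or quadratic in the action, polynomial sample complexity follows from Du et al. (2021). When every $Q^\pi$ is linear in known features, Weisz, György, and Szepesvári (2023) obtain polynomial sample complexity from trajectories, and Ke, Zhang, and Wang (2026) obtain computational efficiency for deterministic dynamics. Theorem 3.7 shows that this tractability does not extend from linear to concave functions.

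Hiding a peak along a random direction also underlies lower bounds for approximately convex optimization (Singer and Vondrák 2015; Risteski and Li 2016). Our Q-functions are exactly concave. The part of the approximation error is played by the unknown values of successor states.

### Action selection

Concave bandit problems have polynomial complexity (Flaxman, Kalai, and McMahan 2005; Bubeck, Lee, and Eldan 2017). Bhandari and Russo (2024) derive global optimality of policy gradient methods from benign policy improvement problems, given an exploratory start distribution. Theorem 3.7 shows that concave improvement problems cannot substitute for such coverage.

Running an adversarial bandit at each state on optimistic targets is the idea of V-learning (Jin et al. 2021). Theorem 5.5 combines it with batched updates in the style of Strehl et al. (2006), and with a certification test that keeps the number of mistakes finite. Part 1 of Theorem 5.6 is approximate value iteration. The growing set in part 2 follows local planning methods (Yin et al. 2022).

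## 7 Future work

In terms of the action dimension, Theorem 3.7 gives $2^{\Omega(d^{1/12})}$. We do not know whether $2^{\Omega(d)}$ holds under concavity from below, or whether a constant condition number changes the answer.

Concavity from above is a strong assumption. It holds, for example, when rewards are concave and the transition kernel is affine in the action. Many control problems preserve concavity only for value functions that are themselves concave in the state, and our results do not settle that case. The polynomial factors in Section 5 have not been optimized.

## 8 Conclusion

Concave action values make policy improvement easy, but they need not let a learner reach the states where improvement is required. With polynomially many states and every Q-function concave in the action, learning from trajectories can take exponentially many samples in the horizon. When $Q^*$ is Lipschitz in the state, a low-regret selector for the optimistic backups is sufficient, and its budget replaces the covering number of the actions.
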